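# A short proof of oblivious leverage score bounds for multidimensional signals with Fourier constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the reconstruction of a multidimensional signal from samples whose locations are chosen without knowledge of the prior on its Fourier spectrum. Xu and Gu (2023) derived near-optimal strategies of this kind from a pointwise bound on the leverage score function, valid for every prior and every region. Their proof relies on spectral sparsification of operators and on a self-bounding lemma for exponential sums. We give a short proof that quotes neither result. For a prior with finitely many atoms, the expansion of a determinant into principal minors shows that the leverage score is exactly an average of leverage scores of Fourier-sparse signals. It then suffices to bound the latter, which we do with a translation and a geometric series. The argument also lowers the exponent of the effective dimension from $5d+1$ to $2d+1$. Combined with an inequality of Kós, it gives the optimal exponent $2d$.

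## 1 INTRODUCTION

Recovering a function on a region $\Omega\subset\mathbb R^d$ from finitely many noisy values requires some prior information. A flexible way to encode it is a probability measure $\mu$ on the frequencies, with signals written as

$$f(x)=\int \alpha(\xi)e^{i\langle \xi,x\rangle}\,d\mu(\xi),\qquad \alpha\in L^2(\mu).\tag{1}$$

Bandlimited, multiband and Fourier-sparse signals all have this form. A sampling strategy is *oblivious* if the sample locations are chosen without knowing $\mu$.

Good locations can be drawn from any density that is proportional to an upper bound on the *leverage score function* $\tau$. The number of samples is then nearly linear in the integral of that bound. The integral of $\tau$ itself is the *effective dimension* $s$. The main theorem of Xu and Gu (2023, Theorem 4.1) states that

$$\tau(x)\le \kappa\min\left(\frac{\kappa^{5d}}{|\Omega_x^{\mathsf{st}}|},\frac1{|\Omega_x^{\mathsf{sym}}|}\right)\qquad\text{for }\kappa\ge C(d)s,\tag{2}$$

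where $\kappa\ge1$ is understood (see Remark 1). The sets $\Omega_x^{\mathsf{st}}$ and $\Omega_x^{\mathsf{sym}}$ are the largest star-shaped subset and the largest symmetric convex subset of $\Omega$ centered at $x$. The right-hand side does not involve $\mu$, and all of their sampling results are deduced from it.

This paper gives a simpler proof of (2), for all priors and all regions. It has three steps.

- For the span of $N$ exponentials, the unregularized leverage score is at most $2^dN/|\Omega_x^{\mathsf{sym}}|$ and at most $C_dN^{2d+1}/|\Omega_x^{\mathsf{st}}|$.
- For a finitely supported prior, $\tau(x)$ is the expectation of this unregularized score over a random set of $N$ frequencies. Here $N$ is a sum of independent Bernoulli variables and $\mathbb EN=s$.
- A general prior is a limit of finitely supported ones.

The complete proof is Appendix A. The rest of the paper recovers the sampling guarantees and determines the best exponent.

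### 1.1 Related Works

Oblivious sampling in model (1) was introduced for $d=1$ by Avron et al. (2019). The idea of controlling a general prior through Fourier-sparse signals is theirs. They implement it by extending column subset selection, based on Batson et al. (2012), to operators. Erdélyi et al. (2020, Theorem 5) give a related reduction for kernel matrices. Both reductions approximate the signal using one set of frequencies, and both lose a factor of order $s$.

We use a random set of frequencies, drawn from a determinantal point process (Kulesza and Taskar, 2012). The two facts we need about such processes are known. Our averaging identity is a pointwise form of the expected projection formula of Dereziński et al. (2020, Lemma 5), and is proved in the same way; see also Mutný et al. (2020). The law of the number of points is described by Hough et al. (2006). To our knowledge, these facts have not been applied to oblivious sampling before.

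The inequalities for sparse signals are also known in one dimension. The interior bound goes back to Borwein and Erdélyi (2000). Endpoint bounds were obtained by Halász (see Turán, 1984), Kós (2008), Chen et al. (2016) and Erdélyi (2017). From Halász and Kós we take the plan of multiplying one nearly contractive polynomial per frequency and integrating the resulting recurrence over its step. Our explicit polynomial gives the same order $O(N^2\log N)$ for the recurrence as Chen et al. (2016). It is a truncation of the factor $(1-z)/(1-rz)$, whose continuous analogue is used by Zhang (2026) for extrapolation.

**Comparison with Xu and Gu (2023).** The original proof treats the two terms of (2) by different methods. For the first term it quotes the operator sparsification theorem of Avron et al. (2019) and the self-bounding lemma of Chen et al. (2016), and then estimates a sparse part and a remainder. For the second term it derives a dual formula for $\tau$, compares effective dimensions of nested regions by eigenvalue interlacing, and translates a dual solution.

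Here one identity handles both terms. It leaves no remainder to estimate, and the proof needs no sparsifier, dual problem or interlacing. A few lines of computation take the place of the self-bounding lemma. We retain Xu and Gu's two sets $\Omega_x^{\mathsf{st}}$ and $\Omega_x^{\mathsf{sym}}$, and their way of averaging over shrunken copies of these sets.

### 1.2 Basic Notations

A *region* is a compact subset of $\mathbb R^d$ with an interior point, and a *convex body* is a region that is convex. We write $|U|$ for volume and $\#\Xi$ for cardinality. For $x\in\Omega$, put

$$\Omega_x^{\mathsf{st}}=\{y:[x,y]\subset\Omega\}.$$

Let $\Omega_x^{\mathsf{sym}}$ be a convex body of largest volume among those contained in $\Omega$ and symmetric about $x$. If there is none, its volume is read as $0$, with $1/0=\infty$. The symbols $C_d$, $C(d)$ and $O_d$ involve constants depending only on $d$, and $\tilde O_d$ also hides logarithmic factors. For a vector $u$ in a Hilbert space, $u^*$ is the associated linear functional.

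## 2 BACKGROUNDS

We observe $\tilde f=f+n$, where the square-integrable noise $n$ is arbitrary but fixed before sampling. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and give $L^2(\Omega)$ the norm $\|g\|_\Omega^2=|\Omega|^{-1}\int_\Omega|g|^2$. With $\varphi_x(\xi)=e^{-i\langle\xi,x\rangle}$, define $\mathcal F:L^2(\mu)\to L^2(\Omega)$ by $(\mathcal F\beta)(x)=\varphi_x^*\beta$. Then $f=\mathcal F\alpha$, and $\mathcal F^*\mathcal F=|\Omega|^{-1}\int_\Omega\varphi_x\varphi_x^*\,dx$ has trace one.

### 2.1 Reconstruction via Ridge Regression

Given $\epsilon>0$, locations $x_1,\dots,x_k$ and weights $w_j$, the estimate is $\hat f=\mathcal F\hat\beta$, where

$$\hat\beta=\operatorname*{arg\,min}_{\beta\in L^2(\mu)}\ \sum_{j=1}^kw_j\,|(\mathcal F\beta)(x_j)-\tilde f(x_j)|^2+\epsilon\|\beta\|_\mu^2.\tag{3}$$

### 2.2 Leverage Score Sampling

**Definition 2.1.** The leverage score function and the effective dimension of $(\mu,\Omega,\epsilon)$ are

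$$\tau(x)=\sup_{\beta\ne0}\frac{|(\mathcal F\beta)(x)|^2}{\int_\Omega|\mathcal F\beta|^2+\epsilon|\Omega|\,\|\beta\|_\mu^2},\qquad s=\operatorname{tr}\big(\mathcal F^*\mathcal F(\mathcal F^*\mathcal F+\epsilon I)^{-1}\big).$$

For a positive invertible operator $A$, Cauchy–Schwarz gives $\sup_{c\neq0}|v^*c|^2/(c^*Ac)=v^*A^{-1}v$. Hence

$$\tau(x)=|\Omega|^{-1}\varphi_x^*(\mathcal F^*\mathcal F+\epsilon I)^{-1}\varphi_x,\qquad s=\int_\Omega\tau.\tag{4}$$

The next lemma is standard (cf. Avron et al., 2019). It plays no part in the proof of (2). We prove it in Appendix B.1 for completeness.

**Lemma 2.1** (Leverage score sampling). *Let $\tilde\tau\ge\tau$ have finite integral $\tilde s$ over $\Omega$, and let $0<\delta<1$. Draw $x_1,\dots,x_k$ independently with density $\tilde\tau/\tilde s$, and put $w_j=\tilde s/(k|\Omega|\tilde\tau(x_j))$. If $k\ge C(1+\tilde s)(\log(1+\tilde s)+1/\delta)$ for a suitable absolute constant $C$, then with probability at least $1-\delta$,*

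$$\|\hat f-f\|_\Omega^2\le16\big(\epsilon\|\alpha\|_\mu^2+\|n\|_\Omega^2\big).$$

*If one solves (3) on independent batches and selects an estimate by majority, then $O((1+\tilde s)\log(2+\tilde s)\log(2/\delta))$ samples give the same guarantee with $144$ in place of $16$.*

## 3 BOUNDS FOR FOURIER-SPARSE SIGNALS

We begin with finitely many frequencies and no regularization. For a finite set $\Xi\subset\mathbb R^d$, let $E_\Xi$ be the span of the functions $e^{i\langle\xi,\cdot\rangle}$ with $\xi\in\Xi$. These functions are linearly independent on every region. Define

$$\tau_\Xi(x)=\sup_{0\ne h\in E_\Xi}\frac{|h(x)|^2}{\int_\Omega|h|^2},\qquad\tau_\emptyset=0.$$

**Lemma 3.1** (Relative bound). *If $\#\Xi=N\ge1$ and $x\in\Omega$, then $\tau_\Xi(x)\le2^dN/|\Omega_x^{\mathsf{sym}}|$.*

This uses only that $E_\Xi$ has dimension $N$ and is invariant under translations. The bound degenerates at the boundary of $\Omega$, where the next one takes over.

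**Lemma 3.2** (Uniform bound). *If $\#\Xi=N\ge1$ and $x\in\Omega$, then $\tau_\Xi(x)\le C_dN^{2d+1}/|\Omega_x^{\mathsf{st}}|$.*

## 4 BOUNDS FOR GENERAL PRIORS

### 4.1 An Averaging Identity

Regularization has the same effect on the leverage score as keeping a suitable random subset of the frequencies.

**Lemma 4.1** (Averaging). *If $\mu$ has finite support, there is a random subset $\Xi$ of that support such that*

$$\tau(x)=\mathbb E\,\tau_\Xi(x)\qquad\text{for all }x\in\Omega,$$

*and $\mathbb E(\#\Xi)^p\le s(s+1)\cdots(s+p-1)$ for every integer $p\ge1$.*

The random set appears only in the analysis. No algorithm has to draw it.

### 4.2 The General Bound

Taking expectations in Lemmas 3.1 and 3.2 and passing to a limit gives the main theorem.

**Theorem 4.1.** *For every region $\Omega$, probability measure $\mu$, $\epsilon>0$ and $x\in\Omega$,*

$$\tau(x)\le s\cdot\min\left(\frac{C_d(1+s)^{2d}}{|\Omega_x^{\mathsf{st}}|},\frac{2^d}{|\Omega_x^{\mathsf{sym}}|}\right).\tag{5}$$

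*In particular, if $\kappa\ge\max(1,C(d)s)$, then*

$$\tau(x)\le\tilde\tau_\kappa(x):=\kappa\min\left(\frac{\kappa^{2d}}{|\Omega_x^{\mathsf{st}}|},\frac1{|\Omega_x^{\mathsf{sym}}|}\right),\tag{6}$$

*and therefore (2) holds.*

*Remark 1.* Since $\mathcal F^*\mathcal F$ has trace one, $s\ge1/(1+\epsilon)$. So $\kappa\ge1$ is automatic when $\epsilon\le1$ and $C(d)\ge2$. For large $\epsilon$ the condition cannot be dropped from (2). Indeed, for a point mass $\mu$ and the unit cube we have $\tau\equiv s=1/(1+\epsilon)$, which eventually exceeds $(C(d)s)^{5d+1}$. Inequality (5) needs no such condition.

Because Lemma 4.1 is an identity, a sharp bound for sparse signals yields a sharp bound for all priors. The following supplement uses an inequality of Kós (2008) and is not needed elsewhere.

**Theorem 4.2** (Optimal exponent). *In (5), the factor $(1+s)^{2d}$ can be replaced by $(1+s)^{2d-1}$. No smaller power is possible, even when $\Omega$ is a simplex.*

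### 4.3 Consequences for Sampling

Let $\kappa\ge\max(1,C(d)s)$ throughout this subsection. The three corollaries correspond to Theorems 4.2, 4.3 and 4.4 of Xu and Gu (2023). The second includes the unit cube, which is the subject of their Theorem 3.1. All sample counts refer to the majority version of Lemma 2.1.

**Corollary 4.1** (Convex regions). *If $\Omega$ is convex, then $\tilde O_d(\kappa^{2d+1})\log(2/\delta)$ uniform samples give the guarantee of Lemma 2.1.*

**Corollary 4.2** (Polyhedra). *If $\Omega$ is a union of $\ell$ simplices of dimension $d$, then*

$$\int_\Omega\tilde\tau_\kappa=O_d\big(\ell\kappa\log^d(2\kappa)\big).$$

*In particular, on a polytope with $O_d(1)$ vertices, $\tilde O_d(\kappa)\log(2/\delta)$ oblivious samples give the guarantee of Lemma 2.1.*

**Corollary 4.3** (Outside samples). *Let $\Omega$ be a union of $\ell$ convex bodies with disjoint interiors. There is a region $\Omega'\supset\Omega$, independent of $\mu$ and with $|\Omega'|\le(2d)^d|\Omega|$, such that $\tilde O_d(\ell\kappa)\log(2/\delta)$ oblivious samples in $\Omega'$ give, with probability at least $1-\delta$,*

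$$\|\hat f-f\|_\Omega^2\le144\big(\epsilon\|\alpha\|_\mu^2+(2d)^d\|n\|_{\Omega'}^2\big).$$

As in Xu and Gu's proof, the noise is measured on the region where the samples are taken.

*Remark 2.* Xu and Gu state their sample counts in the additive form $\tilde O_d(\kappa+1/\delta)$. For a single ridge regression, the sampling lemma they invoke gives $\tilde O_d(\kappa)/\delta$, and so does ours. We obtain the additive form through the majority step, since $\tilde O_d(\kappa)\log(2/\delta)=\tilde O_d(\kappa+1/\delta)$.

## 5 CONCLUSION

The leverage score of a finitely supported prior is an average of Fourier-sparse leverage scores, with mean sparsity equal to the effective dimension. This reduces the theorem of Xu and Gu to two elementary inequalities and shows that the optimal uniform bound has order $s^{2d}$. We have not addressed their question about near-optimal sampling inside a region with smooth boundary. Lemma 4.1 suggests studying that question for Fourier-sparse signals first.

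## References

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. In *STOC*, pages 1051–1063, 2019.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316:39–60, 2000.

X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *FOCS*, pages 741–750, 2016.

M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020. arXiv:2002.09073.

T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics*, 208(3):433–464, 2017.

T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. In *NeurIPS*, 2020. arXiv:2006.07340.

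J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.

G. Kós. Two Turán type inequalities. *Acta Mathematica Hungarica*, 119:219–226, 2008.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5:123–286, 2012.

M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *AISTATS*, 2020.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

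P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

X. Xu and Y. Gu. Oblivious near-optimal sampling for multidimensional signals with Fourier constraints. In *AISTATS*, PMLR 206:4532–4555, 2023.

R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

## A PROOF OF THEOREM 4.1

### A.1 Relative Bound: Proof of Lemma 3.1

Let $D=\frac12(\Omega_x^{\mathsf{sym}}-x)$, which we may assume has positive volume. Since $D$ is convex and symmetric, $x-y+D\subset\Omega$ for every $y\in D$. Take a basis $u_1,\dots,u_N$ of $E_\Xi$ that is orthonormal for Lebesgue measure on $D$.

For $h\in E_\Xi$ and $y\in D$, the translate $h(\cdot+x-y)$ lies in $E_\Xi$ and takes the value $h(x)$ at $y$. Expanding it in this basis and applying Cauchy–Schwarz gives

$$|h(x)|^2\le\sum_{j=1}^N|u_j(y)|^2\int_{x-y+D}|h|^2\le\sum_{j=1}^N|u_j(y)|^2\int_\Omega|h|^2.$$

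Integrating over $y\in D$ yields $|D|\,|h(x)|^2\le N\int_\Omega|h|^2$, and $|D|=2^{-d}|\Omega_x^{\mathsf{sym}}|$. ∎

### A.2 Uniform Bound: Proof of Lemma 3.2

Put $r=e^{-1/N}$, $m=\lceil N\log(2N)\rceil$ and $L=Nm$. The polynomial

$$Q(z)=(1-z)\sum_{j=0}^{m-1}(rz)^j=\frac{1-z}{1-rz}\,\big(1-(rz)^m\big)$$

has degree $m$, with $Q(0)=1$ and $Q(1)=0$. On the unit circle we have $|1-rz|^2=(1-r)^2+r|1-z|^2$, so there

$$|Q(z)|\le r^{-1/2}(1+r^m)\le e^{1/(2N)}\Big(1+\frac1{2N}\Big)\le e^{1/N}.$$

Fix $t\in\mathbb R^d$ and set

$$P(z)=\prod_{\xi\in\Xi}Q\big(e^{-i\langle\xi,t\rangle}z\big)=1+\sum_{j=1}^La_jz^j.$$

Then $|P|\le e$ on the unit circle, so $\sum_j|a_j|^2\le e^2$ by Parseval's identity. Also $P(e^{i\langle\xi,t\rangle})=0$ for each $\xi\in\Xi$, so every $h\in E_\Xi$ satisfies $h(x)+\sum_ja_jh(x+jt)=0$. By Cauchy–Schwarz,

$$|h(x)|^2\le e^2\sum_{j=1}^L|h(x+jt)|^2\qquad\text{for all }t\in\mathbb R^d.$$

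Integrate over $t\in D=(\Omega_x^{\mathsf{st}}-x)/L$. Since $x+jD\subset\Omega$ for $1\le j\le L$, we obtain

$$\frac{|\Omega_x^{\mathsf{st}}|}{L^d}\,|h(x)|^2\le e^2\sum_{j=1}^Lj^{-d}\int_\Omega|h|^2\le e^2(1+\log L)\int_\Omega|h|^2.$$

Finally, $L^d(1+\log L)=O_d(N^{2d}\log^{d+1}(2N))=O_d(N^{2d+1})$. ∎

### A.3 Averaging: Proof of Lemma 4.1

Let $\lambda=\epsilon|\Omega|$. Define a vector and a positive definite matrix, both indexed by the atoms of $\mu$:

$$v(x)=\Big(\sqrt{\mu(\{\xi\})/\lambda}\;e^{-i\langle\xi,x\rangle}\Big)_\xi,\qquad G=\int_\Omega v(y)v(y)^*\,dy.$$

Write $v=v(x)$, and let $v_\Xi$ and $G_\Xi$ be the subvector and principal submatrix indexed by $\Xi$. In the coordinates $c_\xi=\sqrt{\lambda\mu(\{\xi\})}\,\beta(\xi)$, the quotient defining $\tau(x)$ is $|v^*c|^2/(c^*(I+G)c)$. The quotient defining $\tau_\Xi(x)$ is likewise $|v_\Xi^*c|^2/(c^*G_\Xi c)$. Therefore

$$\tau(x)=v^*(I+G)^{-1}v,\qquad\tau_\Xi(x)=v_\Xi^*G_\Xi^{-1}v_\Xi,\qquad s=\operatorname{tr}\big(G(I+G)^{-1}\big).$$

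Every square matrix $B$ satisfies $\det(I+B)=\sum_\Xi\det B_\Xi$, where the empty minor is $1$. Taking $B=G$ shows that

$$\mathbb P(\Xi)=\frac{\det G_\Xi}{\det(I+G)}$$

is a probability distribution. Taking $B=G+vv^*$ and using $\det(A+vv^*)=(1+v^*A^{-1}v)\det A$ gives

$$(1+\tau(x))\det(I+G)=\sum_\Xi(1+\tau_\Xi(x))\det G_\Xi.$$

This says that $\tau(x)=\mathbb E\,\tau_\Xi(x)$.

Now take $B=zG$. If $g_i$ are the eigenvalues of $G$, then

$$\mathbb E\,z^{\#\Xi}=\prod_i\frac{1+zg_i}{1+g_i}.$$

So $\#\Xi$ is distributed as a sum of independent Bernoulli variables $b_i$, whose means $g_i/(1+g_i)$ add up to $s$. In the expansion $\mathbb E(\#\Xi)^p=\sum\mathbb E\,b_{i_1}\cdots b_{i_p}$, sum over $i_p$ first. Indices that have already occurred contribute a factor of at most $p-1$ in total, and new indices contribute at most $s$. Hence $\mathbb E(\#\Xi)^p\le(s+p-1)\,\mathbb E(\#\Xi)^{p-1}$, and the moment bound follows by induction. ∎

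### A.4 Completing the Proof

If $\mu$ is finitely supported, take expectations in Lemmas 3.1 and 3.2. Lemma 4.1 gives $\mathbb E\,\#\Xi\le s$ and $\mathbb E(\#\Xi)^{2d+1}\le(2d)!\,s(1+s)^{2d}$, which proves (5).

For general $\mu$, let $K_\mu(u)=\int e^{i\langle\xi,u\rangle}d\mu(\xi)$. The operator $\mathcal F\mathcal F^*$ has kernel $K_\mu(x-y)$, and $\psi_x:=\mathcal F\varphi_x=K_\mu(\cdot-x)$. The identity $\epsilon(\mathcal F^*\mathcal F+\epsilon I)^{-1}=I-\mathcal F^*(\mathcal F\mathcal F^*+\epsilon I)^{-1}\mathcal F$ turns (4) into

$$\epsilon|\Omega|\,\tau(x)=1-\psi_x^*(\mathcal F\mathcal F^*+\epsilon I)^{-1}\psi_x.$$

Thus uniform convergence of the kernels on $\Omega-\Omega$ implies uniform convergence of $\tau$, and hence convergence of $s$. Let $\mu_j$ be the image of $\mu$ under a measurable map $\pi_j$ with finite range, where $\pi_j(\xi)\to\xi$ for every $\xi$. For each $R$, dominated convergence gives

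$$\sup_{|u|\le R}|K_{\mu_j}(u)-K_\mu(u)|\le\int\min\big(2,R|\pi_j(\xi)-\xi|\big)\,d\mu(\xi)\longrightarrow0.$$

So (5) passes from $\mu_j$ to $\mu$.

Finally, take $C(d)=\max(2^d,4^dC_d)$. If $\kappa\ge\max(1,C(d)s)$, then $1+s\le2\kappa$, and (5) implies (6). ∎

## B REMAINING PROOFS

### B.1 Proof of Lemma 2.1

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). It states that if $X_j\preceq I$ are independent centered Hermitian matrices with $\sum_j\mathbb EX_j^2\preceq V$, then for $t\ge\|V\|^{1/2}+1/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$

Put $A=\mathcal F^*\mathcal F+\epsilon I$ and $u_j=\sqrt{kw_j}\,A^{-1/2}\varphi_{x_j}$. By (4), $\|u_j\|_\mu^2\le\tilde s$. The operator $M=\mathbb Eu_ju_j^*=I-\epsilon A^{-1}$ has trace $s\le\tilde s$. Thus $X_j=M-u_ju_j^*$ is centered, with $X_j\preceq I$ and $\mathbb EX_j^2\preceq\tilde sM$.

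Take $t=k/2$ and $V=k\tilde s(M+qq^*)$ for a unit vector $q$, so that $k\tilde s\le\|V\|\le2k\tilde s$. Apply the inequality to the compressions onto increasing finite-dimensional subspaces that contain $q$ and have dense union. It follows that $H=I-k^{-1}\sum_jX_j\succeq I/2$, except with probability at most $4(1+\tilde s)e^{-k/(16(1+\tilde s))}\le\delta/2$.

Let $\beta_0$ minimize $\|\mathcal F\beta-\tilde f\|_\Omega^2+\epsilon\|\beta\|_\mu^2$, and put $g=\tilde f-\mathcal F\beta_0$. Then $\mathcal F^*g=\epsilon\beta_0$. Comparison with $\beta=\alpha$ gives $\|g\|_\Omega^2\le\rho^2:=\epsilon\|\alpha\|_\mu^2+\|n\|_\Omega^2$. The normal equations of (3) read

$$HA^{1/2}(\hat\beta-\beta_0)=Z:=\frac1k\sum_j(Y_j-\mathbb EY_j),\qquad Y_j=\sqrt{kw_j}\,g(x_j)u_j.$$

Since $\mathbb E\|Z\|_\mu^2\le\tilde s\rho^2/k$, we have $\|Z\|_\mu\le\rho$ except with probability at most $\delta/2$. When both events hold, $\|\mathcal F(\hat\beta-\beta_0)\|_\Omega\le2\rho$. Hence $\|\hat f-f\|_\Omega\le2\rho+\|g\|_\Omega+\|n\|_\Omega\le4\rho$.

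For the last assertion we use the usual majority device (see Hsu and Sabato, 2016). Compute $\lceil8\log(2/\delta)\rceil$ independent estimates, each with failure probability at most $1/4$. By Hoeffding's inequality, more than half lie within $4\rho$ of $f$ with probability at least $1-\delta$. Among balls that are centered at an estimate and contain more than half of the estimates, take a smallest one and output its center. This ball has radius at most $8\rho$ and contains a successful estimate, so the error is at most $12\rho$. ∎

### B.2 Proof of Corollaries 4.1 and 4.2

If $\Omega$ is convex, then $\Omega_x^{\mathsf{st}}=\Omega$, so $\tau\le\kappa^{2d+1}/|\Omega|$. Corollary 4.1 follows from Lemma 2.1.

If $x$ lies in a simplex $S\subset\Omega$, then $|\Omega_x^{\mathsf{st}}|\ge|S|$ and $|\Omega_x^{\mathsf{sym}}|\ge|S_x^{\mathsf{sym}}|$. It therefore suffices to show, for $T\ge1$, that

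$$\int_S\min\Big(\frac T{|S|},\frac1{|S_x^{\mathsf{sym}}|}\Big)dx\le C_d(1+\log T)^d.\tag{7}$$

The integral is affine invariant, so take $S=\{x:x_0,x_1,\dots,x_d\ge0\}$, where $x_0=1-\sum_{i=1}^dx_i$. By permuting the vertices, at the cost of a factor $d+1$, we may restrict to the part where $x_0$ is the largest coordinate.

There the box $\prod_{i=1}^d[x_i-x_i/d,\,x_i+x_i/d]$ lies in $S$, because $\sum_{i=1}^dx_i/d\le x_0$. So the integrand is at most

$$C_d\min\Big(T,\prod_{i=1}^d\frac1{x_i}\Big)\le C_d\prod_{i=1}^d\min\Big(T,\frac1{x_i}\Big).$$

Integrating over $[0,1]^d$ proves (7). Now take $T=\kappa^{2d}$, or $T=\kappa^{5d}$ for the larger bound in (2). A polytope with $O_d(1)$ vertices has a triangulation with $O_d(1)$ simplices, so Lemma 2.1 completes the proof. ∎

### B.3 Proof of Corollary 4.3

Let $\Omega_1,\dots,\Omega_\ell$ be the convex bodies. For each $j$, choose affine coordinates in which a simplex of largest volume in $\Omega_j$ is $\operatorname{conv}(0,e_1,\dots,e_d)$. Replacing $e_i$ by $x\in\Omega_j$ multiplies its volume by $|x_i|$. Hence, in these coordinates,

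$$[0,1/d]^d\subset\Omega_j\subset P_j:=[-1,1]^d.$$

Thus the parallelepiped $P_j$ is a union of $(2d)^d$ translates of a subregion of $\Omega_j$. Put $\Omega'=\bigcup_jP_j$, so that $|\Omega'|\le(2d)^d|\Omega|$.

Keep $\lambda=\epsilon|\Omega|$ fixed. For a region $U$, let $\tau^U$ and $s^U$ be the leverage score and effective dimension of $(\mu,U,\lambda/|U|)$. By Definition 2.1, $\tau^U(x)$ decreases as $U$ grows, so $s^U=\int_U\tau^U$ is subadditive in $U$.

Moreover, $s^U=\sum_i\gamma_i/(\gamma_i+\lambda)$, where $\gamma_i$ are the eigenvalues of $\int_U\varphi_x\varphi_x^*\,dx$. This operator increases with $U$, and translating $U$ conjugates it by a unitary operator. So $s^U$ is increasing and translation invariant. Together these facts give $s^{P_j}\le(2d)^ds$.

Apply Theorem 4.1 on each $P_j$ with parameter $(2d)^d\kappa$, extend the resulting bounds by zero, and add them. The sum dominates $\tau^{\Omega'}$ and does not involve $\mu$. By Corollary 4.2, its integral is $O_d(\ell\kappa\log^d(2\kappa))$. Lemma 2.1 on $\Omega'$ now gives

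$$\int_{\Omega'}|\hat f-f|^2\le144\Big(\lambda\|\alpha\|_\mu^2+\int_{\Omega'}|n|^2\Big).$$

Restrict the left-hand side to $\Omega$ and divide by $|\Omega|$. ∎

*Remark 3.* Up to constants, this argument works for any parallelepiped $P_j\supset\Omega_j$ such that $\Omega_j$ contains a translate of $P_j/m$ for an integer $m=O_d(1)$. This includes the parallelepiped that Xu and Gu compute from second moments. Indeed, a convex body with centroid $0$ and identity covariance contains the unit ball and lies in the ball of radius $d+1$ (Kannan et al., 1995).

### B.4 Proof of Theorem 4.2

**Upper bound.** Kós (2008) proved that

$$|g(0)|^2\le4N^2\int_0^1|g(t)|^2dt$$

whenever $g(t)=\sum_{j=1}^Nc_je^{i\omega_jt}$ with real $\omega_j$; see also Erdélyi (2017, Section 1). Applying this $d$ times, on intervals of length $1/d$, gives

$$|g(0)|^2\le(4dN^2)^d\int_{[0,1/d]^d}|g(t_1+\dots+t_d)|^2\,dt_1\cdots dt_d\le\frac{(4dN^2)^d}{(d-1)!}\int_0^1|g(t)|^2t^{d-1}dt.$$

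Let $R(\theta)$ be the radial function of $\Omega_x^{\mathsf{st}}$ about $x$. For $h\in E_\Xi$, take $g(t)=h(x+tR(\theta)\theta)$, multiply by $R(\theta)^d$, and integrate over the unit sphere. In polar coordinates this reads $|\Omega_x^{\mathsf{st}}|\,|h(x)|^2\le C_dN^{2d}\int_{\Omega_x^{\mathsf{st}}}|h|^2$. Use this bound in place of Lemma 3.2 in Section A.4.

**Lower bound.** Let $\Omega=\operatorname{conv}(0,e_1,\dots,e_d)$. Let $\mu$ be uniform on $\Xi=\{j\eta(1,\dots,1):0\le j<N\}$, where $\eta>0$. Then $s\le N$, and $\tau(0)\to\tau_\Xi(0)$ as $\epsilon\to0$.

Write $t=x_1+\dots+x_d$. For every polynomial $p$ of degree less than $N$, the space $E_\Xi$ contains $p((e^{i\eta t}-1)/(i\eta))$, which tends to $p(t)$ uniformly on $\Omega$ as $\eta\to0$. Therefore

$$\liminf_{\eta\to0}\tau_\Xi(0)\ge\sup_{p\neq0}\frac{(d-1)!\,|p(0)|^2}{\int_0^1|p(t)|^2t^{d-1}dt}=(d-1)!\sum_{j=0}^{N-1}(2j+d)\binom{j+d-1}{j}^2\ge\frac{N^{2d}}{C_d}.$$

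The equality uses the Jacobi polynomials $P_j^{(d-1,0)}(1-2t)$. They are orthogonal for the weight $t^{d-1}$ on $[0,1]$, have squared norm $1/(2j+d)$, and take the value $\binom{j+d-1}{j}$ at $t=0$ (Szegő, 1975, Chapter IV). Since $s\le N$ and $N$ is arbitrary, no smaller exponent is possible. ∎
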